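# Giving Up Is Hard to Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some executions can never be judged. A generalised monitor notices when it is watching one, and gives up. Ciccone, Dagnino and Ferrando specify such a monitor by two terms of the Linear Time ν-calculus, which are run directly. For a formula of Linear Temporal Logic (LTL), these terms have at most exponentially many distinct subterms. We show that terms this small cannot always give up. There are formulas of length $O(n)$, over $O(n)$ propositions, for which a term monitor that eventually gives up whenever it should needs $2^{2^n}-1$ distinct subterms, however long it may wait. Doubly exponentially many always suffice. We then examine two ways around this bound. Boolean circuits of singly exponential size can give up without delay on all LTL formulas if and only if PSPACE ⊆ P/poly. On the other hand, if a verdict only has to remain reachable, every term can be repaired with a constant factor more distinct subterms.

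**Keywords:** Runtime Verification · Ugly prefixes · Succinctness

## 1 Introduction

In Runtime Verification, a monitor reads the events of a running system and tries to decide whether the execution satisfies a property. It answers $\mathsf{yes}$ on a *good* prefix, all of whose continuations satisfy the property, and $\mathsf{no}$ on a *bad* prefix, all of whose continuations violate it. A prefix that can be extended to neither is *ugly* [3, 12]. After an ugly prefix, further monitoring is wasted.

Ciccone, Dagnino and Ferrando [4] develop a theory of *generalised monitors*, which answer ugly prefixes with a give-up verdict $\chi$. They show that all verdicts can be read off two safety properties, the safety completions of the property and of its complement. They then describe two implementations. The first compiles an LTL formula into a deterministic machine of doubly exponential size. The second writes the completions as terms of the Linear Time ν-calculus (LTν), and rewrites these terms as events arrive.

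The second implementation looks much cheaper. Its terms come from nondeterministic automata, so their size is singly exponential when equal subterms are shared. They also eventually produce every $\mathsf{yes}$ and every $\mathsf{no}$. However, they may never produce $\chi$ (Example 1). Adding $\chi$ to a deterministic machine takes no extra states [6], so one might expect a better translation to fix this at little cost.

We prove that no translation does. Throughout, the size of a term is its number of distinct subterms.

- For some LTL formulas of length $O(n)$, over $O(n)$ propositions, a term monitor that eventually gives up on every trace with an ugly prefix has size at least $2^{2^n}-1$. If it may test $k$ residual terms jointly, the bound is the $k$-th root of this number (Theorem 1). This trade-off is optimal up to a constant factor on $n$ (Theorem 2).
- Arbitrary circuits of singly exponential size can give up without delay on all LTL formulas if and only if PSPACE ⊆ P/poly (Theorem 3).
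- *Almost completeness*, a weaker guarantee defined in [4], can be obtained for every term with a linear blow-up (Theorem 4). Completeness can require an exponential one (Corollary 1).

The usual way to bound the size of an alternating device is to count the classes of suffixes that it must distinguish. Here that method gives only a single exponential (Remark 1). We count instead how many times the monitor's evidence must grow along one trace.

*Outline.* Section 2 fixes notation. Section 3 presents the lower-bound method. Sections 4.1 and 4.2 treat properties given in LTL and in LTν. Section 5 compares our results with earlier ones, and Section 6 lists open questions. Proofs are in the Appendix.

## 2 Preliminaries on generalised monitors

Let $\mathcal E$ be a finite set of events. A property is a set $P\subseteq\mathcal E^\omega$, with complement $\overline P$. Its *safety completion* $\Gamma(P)$ consists of the traces with no bad prefix for $P$. We identify an LTL formula with the property it defines.

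The generalised abstract monitor of $P$ has three *conclusive* verdicts: $\mathsf{yes}$ on good prefixes, $\mathsf{no}$ on bad ones and $\chi$ on ugly ones. Its inconclusive verdicts play no role here.

**Proposition 1 ([4, Proposition 7]).** *A finite trace is ugly for $P$ if and only if it is good for both $\Gamma(P)$ and $\Gamma(\overline P)$.*

A monitor *reports* a verdict on a finite or infinite trace if it returns that verdict on some prefix. It is *sound* if every conclusive verdict that it returns agrees with the abstract monitor.

**Definition 1.** A sound monitor is *exact*, *complete* or *almost complete* if, whenever a finite trace $u$ has a conclusive abstract verdict, the monitor reports that verdict, respectively,

- on $u$ itself,
- on every infinite extension of $u$, or
- on some extension of $u$.

We use the same words for ordinary monitors, whose only conclusive verdicts are $\mathsf{yes}$ and $\mathsf{no}$.

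Each atomic proposition $p$ denotes a set of events, and $p^\bot$ denotes its complement. LTν terms are generated by
$$t,s::=\top\mid\bot\mid p\mid p^\bot\mid t\wedge s\mid t\vee s\mid\circ t\mid X\mid\nu X.t .$$
As in [4], terms are closed and recursion is guarded by $\circ$. We identify a term with the tree obtained by unfolding its fixpoints forever. This tree has a finite set $\mathrm{Sub}(t)$ of distinct subtrees, the *subterms* of $t$. The *size* of $t$ is $|t|=|\mathrm{Sub}(t)|$.

Thus $|t|$ counts the nodes of $t$ stored as a cyclic term, and any finite system of guarded equations defines terms. Size is at most written length. Our lower bounds therefore hold for length too, while our upper bounds concern size.

Satisfaction is the greatest relation obeying the usual clauses for constants, literals, $\wedge$, $\vee$ and $\circ$. We write $[\![t]\!]$ for the set of traces satisfying $t$, and call $t$ *valid* if $[\![t]\!]=\mathcal E^\omega$. The *residuals* of a term after an event $e$ are:

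- $\mathrm{Res}(t,e)=\{\top\}$ if $t$ is $\top$ or a literal true of $e$;
- $\mathrm{Res}(t,e)=\emptyset$ if $t$ is $\bot$ or a literal false of $e$;
- $\mathrm{Res}(\circ t,e)=\{t\}$;
- $\mathrm{Res}(t\vee s,e)=\mathrm{Res}(t,e)\cup\mathrm{Res}(s,e)$;
- $\mathrm{Res}(t\wedge s,e)=\{t'\wedge s'\mid t'\in\mathrm{Res}(t,e),\ s'\in\mathrm{Res}(s,e)\}$.

This is the transition system of [4]. Iterating it defines $\mathrm{Res}(t,u)$ for finite traces $u$, with $\mathrm{Res}(t,\varepsilon)=\{t\}$. We use three facts.

- **(R1)** $uw\in[\![t]\!]$ if and only if $w\in[\![s]\!]$ for some $s\in\mathrm{Res}(t,u)$.
- **(R2)** $w\in[\![t]\!]$ if and only if $\mathrm{Res}(t,u)\neq\emptyset$ for every prefix $u$ of $w$.
- **(R3)** Every residual of $t$ is a conjunction of members of $\mathrm{Sub}(t)\cup\{\top\}$.

By [4, Proposition 9], $w$ satisfies $t$ exactly when $t$ has an infinite reduction along $w$. This gives (R1) and, by König's lemma, (R2). Fact (R3) is immediate from the rules.

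**Definition 2 (Term monitors).** The monitor of *width* $k\ge1$ of $t$ is
$$M^k_t(u)=\begin{cases}\mathsf{yes}&\text{if } s_1\vee\dots\vee s_k\text{ is valid for some }s_1,\dots,s_k\in\mathrm{Res}(t,u),\\ \mathsf{no}&\text{if no member of }\mathrm{Res}(t,u)\text{ has a transition},\\ ?&\text{otherwise.}\end{cases}$$
A pair $(t,t')$ *specifies* $P$ if $[\![t]\!]=\Gamma(P)$ and $[\![t']\!]=\Gamma(\overline P)$. Its monitor of width $k$ returns $\mathsf{no}$ once $M^k_t$ has returned $\mathsf{no}$, and $\mathsf{yes}$ once $M^k_{t'}$ has returned $\mathsf{no}$. It returns $\chi$ once both have returned $\mathsf{yes}$.

The $s_i$ need not be distinct. Width 1 gives the monitors of [4], and larger widths are the obvious way to strengthen them. By (R1) and Proposition 1, all these monitors are sound. By (R2), the monitor of a pair eventually reports every $\mathsf{yes}$ and $\mathsf{no}$ that is due. Only $\chi$ can go missing.

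**Example 1.** Let $\mathcal E=\{a,b\}$ and $\phi=a\wedge\Box\Diamond a$. This formula has a Büchi automaton with states $q_a,q_b$, where $q_e$ reads $e$ and moves to either state, and $q_a$ is initial and final. Up to redundant literals, the encoding behind [4, Theorem 4] turns it into the term $X_a$, where
$$X_e=(e\wedge\circ X_a)\vee(e\wedge\circ X_b)\qquad(e\in\{a,b\}).$$
The pair $(X_a,\top)$ specifies $\phi$, and the trace $a$ is ugly. Yet every residual of $X_a$ denotes $a\mathcal E^\omega$ or $b\mathcal E^\omega$, so the monitor of width 1 never gives up. This is consistent with the cited theorem, which concerns only what the term denotes.

## 3 Lower bounds via staircases

Call a set of finite traces *persistent* if it contains all finite extensions of its members. Let $U$ be the persistent set of traces on which some verdict is due, and let $Y$ be the set on which a monitor returns it. We say that $Y$ *covers* $U$ if $Y\subseteq U$ and every infinite trace with a prefix in $U$ has a prefix in $Y$.

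**Definition 3 (Basis).** A *basis* for $(Y,U)$ is a family $\mathcal W$ of persistent sets such that, for all finite traces $u,v,v'$: if $uv\in Y$, and every member of $\mathcal W$ containing $v$ also contains $v'$, then $uv'\in U$.

Each member of $\mathcal W$ is a piece of evidence about the second part of a trace, and evidence is never lost. The definition says that the evidence in $v$ justifies the verdict on $uv$.

**Definition 4 (Staircase).** A *staircase of height $H$* in $U$ consists of finite traces $u_1,\dots,u_H$ and $x_1,\dots,x_H$, and an event $\iota$, such that
$$u_i\,x_1\iota^{d_1}\cdots x_j\iota^{d_j}\in U\iff i\le j$$
for all $1\le i\le H$, $0\le j\le H$ and $d_1,\dots,d_j\ge0$.

Each step $x_j$ makes the verdict due for one more possible past, so it must bring new evidence. The padding by $\iota$ lets us outwait any delay.

**Lemma 1.** *If $U$ is persistent and has a staircase of height $H$, and $Y$ covers $U$, then every basis for $(Y,U)$ has at least $H$ members.*

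The lemma applies beyond terms. Recall that an alternating automaton starts from a positive Boolean formula over its states, possibly with constants. On each event, it replaces every state by such a formula. An automaton *without accepting states* accepts a finite trace when the resulting formula is equivalent to true. This models a monitor that announces its verdict once its obligations are discharged.

**Lemma 2.** *Let $t$ be a term.*

1. *If $U$ is the set of good prefixes of $[\![t]\!]$ and $Y=\{u\mid M^k_t(u)=\mathsf{yes}\}$, then $(Y,U)$ has a basis of size at most $|t|^k$.*
2. *If $U$ is the set of bad prefixes of $[\![t]\!]$ and $Y=\{u\mid\mathrm{Res}(t,u)=\emptyset\}$, then $(Y,U)$ has a basis of size at most $|t|$.*
3. *If $Y\subseteq U$ is the language of an $m$-state alternating automaton without accepting states, then $(Y,U)$ has a basis of size at most $m$.*

## 4 Giving Up on Linear Time Properties

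We first build short LTL formulas whose ugly prefixes contain very high staircases. We then turn to properties written directly as terms.

### 4.1 Linear Temporal Logic

Fix $n\ge1$ and put $K=2^n$. An event is a pair of a *kind* and an *address* in $\{0,\dots,K-1\}$. The kinds form a fixed finite set that includes $\mathsf{idle}$ and $\mathsf{stop}$. There is one proposition for each kind, and propositions $p_0,\dots,p_{n-1}$ give the bits of the address.

The *hidden address* $h(w)$ of an infinite trace $w$ is the number whose $i$-th bit is 1 exactly when $w\models\Box\Diamond p_i$. It is the same for all suffixes of $w$, and no finite prefix constrains it. Define
$$\mathit{eq}=\bigwedge_{i<n}(p_i\leftrightarrow\Box\Diamond p_i),\qquad \mathit{gt}=g_n,$$
where $g_0=\bot$ and $g_{i+1}=(p_i\wedge\neg\Box\Diamond p_i)\vee((p_i\vee\neg\Box\Diamond p_i)\wedge g_i)$. These formulas have length $O(n)$. They say that the current address is equal to, and greater than, the hidden one.

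The *body* of a trace containing a stop event is the part before the first such event.

**Lemma 3.** *Let $F$ map stop-free finite traces to sets of addresses. Let $\psi$ be a formula such that an infinite trace $w$ with body $x$ satisfies $\psi$ exactly when $h(w)\in F(x)$. Put*
$$\phi=\Box\Diamond\mathsf{idle}\wedge(\Box\neg\mathsf{stop}\vee\psi).$$

1. *$\Gamma(\phi)$ consists of the stop-free infinite traces and of those whose body $x$ has $F(x)\ne\emptyset$.*
2. *The ugly prefixes of $\phi$ are the good prefixes of $\Gamma(\phi)$.*
3. *A stop-free finite trace $x$ is ugly if and only if $F(xx')\ne\emptyset$ for every stop-free finite trace $x'$.*

So a formula that inspects a single address forces the monitor to reason about all $K$ addresses together. We use them as the bits of a counter.

Take the kinds $\mathsf{idle},\mathsf{stop},\mathsf{tick},\mathsf{ban}$. In a stop-free finite trace $x$, an address $h$ is

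- *pending* if some event $(\mathsf{tick},h)$ is followed by no tick with a greater address;
- *repeated* if two events $(\mathsf{tick},h)$ have no tick with a greater address between them;
- *banned* if $(\mathsf{ban},h)$ occurs.

Let $F(x)$ contain the addresses that are repeated, and those that are both banned and pending. Write $T_==\mathsf{tick}\wedge\mathit{eq}$ and $T_>=\mathsf{tick}\wedge\mathit{gt}$. The hypothesis of Lemma 3 then holds for
$$\begin{aligned}\psi_n={}&\Big(\neg\mathsf{stop}\ \mathcal U\ \big(T_=\wedge\circ((\neg\mathsf{stop}\wedge\neg T_>)\ \mathcal U\ T_=)\big)\Big)\\ &\vee\Big(\big(\neg\mathsf{stop}\ \mathcal U\ (\mathsf{ban}\wedge\mathit{eq})\big)\wedge\big(\neg\mathsf{stop}\ \mathcal U\ (T_=\wedge(\neg T_>\ \mathcal U\ \mathsf{stop}))\big)\Big).\end{aligned}$$
Let $\phi_n=\Box\Diamond\mathsf{idle}\wedge(\Box\neg\mathsf{stop}\vee\psi_n)$.

The pending addresses spell a $K$-bit number, which every tick increases unless it creates a repetition. The bans set a limit on this number, and the trace turns ugly when the limit is passed.

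**Lemma 4.** *The ugly prefixes of $\phi_n$ contain a staircase of height $2^{2^n}-1$.*

**Example 2.** Let $n=1$, and write $\mathsf t_h$ and $\mathsf b_h$ for ticks and bans. Each entry below is the abstract verdict on the row trace followed by the column trace. A dot means inconclusive.

| | $\varepsilon$ | $\mathsf t_0$ | $\mathsf t_0\mathsf t_1$ | $\mathsf t_0\mathsf t_1\mathsf t_0$ |
|---|---|---|---|---|
| $\mathsf b_0\mathsf b_1$ | · | $\chi$ | $\chi$ | $\chi$ |
| $\mathsf b_1$ | · | · | $\chi$ | $\chi$ |
| $\mathsf b_0$ | · | · | · | $\chi$ |

**Theorem 1 (The cost of giving up).** *The formula $\phi_n$ has length $O(n)$ and $n+4$ propositions. Let $H=2^{2^n}-1$. The following hold even if terms may use arbitrary sets of events as propositions.*

1. *If $(t,t')$ specifies $\phi_n$ and its monitor of width $k$ is complete, then $|t|^k\ge H$.*
2. *Every term denoting the set of traces with no ugly prefix for $\phi_n$ has size at least $H$.*
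3. *Every alternating automaton without accepting states whose language covers the ugly prefixes of $\phi_n$ has at least $H$ states.*

By item 1, terms of size $2^{O(n)}$ need width $\Omega(2^n/n)$. Item 2 does not depend on how terms are executed. It says that the safety property "never give up" needs a doubly exponential term, although both safety completions have singly exponential ones.

A variant of the subset construction shows that item 1 is optimal, up to a constant factor on $n$.

**Theorem 2.** *There is a constant $c$ such that, for every LTL formula $\phi$ of length $\ell$ and every $k\ge1$, some pair of terms of size at most*
$$2^{\,c\ell\,\lceil 2^{c\ell}/k\rceil}$$
*specifies $\phi$ and has an exact monitor of width $k$.*

For every fixed width, the worst-case size of a complete term monitor for LTL is therefore $2^{2^{\Theta(\ell)}}$. The same holds for exact monitors.

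**Remark 1.** Item 3 of Theorem 1 fails if accepting states are allowed. Whether $u$ is ugly is a monotone function of the states reached on $u$ in Büchi automata for $\phi$ and $\neg\phi$. An alternating automaton can test this with $2^{O(\ell)}$ states and a possibly large initial formula: state $(q,q')$ checks that the remaining input leads from $q$ to $q'$. Hence the reversed language of ugly prefixes has a deterministic automaton with $2^{2^{O(\ell)}}$ states, and counting classes of suffixes cannot prove Theorem 1.

For large $k$, Theorem 2 gives small terms, but the work moves into the validity test. One may hope to precompute that test, or to abandon terms altogether. A *circuit monitor* has a register with a fixed initial value and two Boolean circuits. One updates the register from the propositions true of the current event, and the other reads off the verdict. Its size is the number of bits and gates. We put no limit on the time spent constructing it.

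**Theorem 3.** *The following are equivalent.*

1. *For some constant $c$, every LTL formula of length $\ell$ has an exact generalised circuit monitor of size at most $2^{c\ell}$.*
2. PSPACE ⊆ P/poly.

Unlike Theorem 1, this result concerns only monitors with no delay.

### 4.2 Repairing Terms of the Linear Time ν-calculus

Suppose now that a user writes a term, and we wish to replace it by an equivalent one with a better monitor. Completeness can cost an exponential.

**Corollary 1.** *For every $K=2^n$ there is a term of length $O(K)$, over $O(K)$ propositions, such that every equivalent term $t$ for which $M^k_t$ is complete has $|t|^k\ge2^K-1$.*

Almost completeness costs only a constant factor, even at width 1.

**Theorem 4 (Linear repair).** *For every term $t$ there are an equivalent term $t^*$ of size $O(|t|)$ and a finite trace $y$ such that $M^1_{t^*}$ reports $\mathsf{yes}$ or $\mathsf{no}$ on every infinite trace $uyw$ with $u\neq\varepsilon$. In particular, $M^1_{t^*}$ is almost complete.*

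The proof finds a finite trace that fixes the truth values of all subterms at once. This trace may be exponentially long, so $t^*$ cannot spell it out. Instead, we end it with a short delimiter, and let two modified copies of $t$ check its effect up to that delimiter.

Call a random source of events *uniformly positive* if, for some $\epsilon>0$, every event has conditional probability at least $\epsilon$ after every history.

**Corollary 2.** *Every LTL formula of length $\ell$ is specified by a pair of terms of size $2^{O(\ell)}$ whose monitor of width 1 is almost complete. On every uniformly positive source, this monitor reports a conclusive verdict with probability 1.*

The second exponential in Theorem 1 is thus paid entirely for a set of traces that has probability zero under such sources.

## 5 Related Work

The closest work is [4], from which we take the completions, the term monitors and almost completeness. It proves that LTν can denote the completions of all LTL formulas, and gives no lower bounds. Ferrando and Cardoso [6] had earlier added the give-up verdict to the deterministic monitors of Bauer, Leucker and Schallhart [3].

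Kupferman and Vardi [11] distinguish *tight* automata, which accept all bad prefixes, from *fine* ones, which accept some bad prefix of each violating trace. These correspond to our exact and complete monitors. They prove a doubly exponential lower bound on tight nondeterministic automata for safety LTL formulas. Kupferman and Lampert [9] show that fine ones can be singly exponential. For bad prefixes, alternation also removes one exponential: it suffices to dualise a Büchi automaton without useless states. Theorem 1 shows that, for ugly prefixes, delay and alternation without accepting states do not remove it, even together.

Aceto et al. [1, 2] study parallel monitors, which are close to alternating automata. In [2] they prove lower bounds on translating them into regular and deterministic monitors, also when verdicts may be delayed. There the alternating model is the source of the translation, whereas our bounds have it as the target.

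Diekert, Muscholl and Walukiewicz [5], and Kupferman and G. Vardi [10], show that deciding whether an LTL formula defines a liveness property is EXPSPACE-complete. We borrow from such hardness proofs the idea of letting the unobserved suffix choose where the prefix is checked. Theorem 3 is a non-uniform variant of them. Their hardness results do not by themselves bound the size of a monitor that may take unlimited time to construct.

Sequences in which no number recurs without a greater one in between are a familiar source of exponential bounds, used for instance by Klein and Zimmermann [8] for delay games. Staircases are related to the exponentially long chains for Green's relations constructed by Fleischer and Kufleitner [7]. The trace $y$ in Theorem 4 plays the role of a reset word.

## 6 Conclusions and Future Work

Two safety properties determine when a monitor should give up, but small terms for them do not ensure that it will. For LTL, term monitors of fixed width need doubly exponential size in the worst case to give up on every hopeless trace. Singly exponential size suffices to do so almost surely on uniformly positive sources.

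Our formulas use a growing number of propositions, and we have not determined the cost over a fixed alphabet. It would also be useful to identify fragments of LTL that have small complete term monitors.

## A Appendix

### A.1 Supplement to Section 3

*Proof of Lemma 1.* We choose $d_1,\dots,d_H$ in turn. Write $v_0=\varepsilon$ and $v_j=v_{j-1}x_j\iota^{d_j}$.

Suppose $v_{j-1}$ has been chosen. Since $u_jv_{j-1}x_j\in U$, the trace $u_jv_{j-1}x_j\iota^\omega$ has a prefix in $Y$. No prefix of $u_jv_{j-1}$ is in $Y$, because $u_jv_{j-1}\notin U$, $Y\subseteq U$ and $U$ is persistent. So the prefix in $Y$ has the form $u_jv$. Choose $d_j$ large enough that $v$ is a prefix of $v_j$.

Now $u_jv\in Y$ and $u_jv_{j-1}\notin U$. By Definition 3, some member $W_j$ of the basis contains $v$ but not $v_{j-1}$. By persistence, $W_j$ contains $v_j,\dots,v_H$ and none of $v_0,\dots,v_{j-1}$. Hence $W_1,\dots,W_H$ are distinct. ∎

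*Proof of Lemma 2.* (1) For each tuple $\vec r\in\mathrm{Sub}(t)^k$, let $W_{\vec r}$ be the set of good prefixes of $[\![r_1\vee\dots\vee r_k]\!]$. These sets are persistent.

Suppose $uv\in Y$, as witnessed by residuals $s'_1,\dots,s'_k$. Choose $s_i\in\mathrm{Res}(t,u)$ with $s'_i\in\mathrm{Res}(s_i,v)$. By (R1), $v$ is good for $S=\bigcup_i[\![s_i]\!]$. By (R3), $[\![s_i]\!]=\bigcap_{r\in R_i}[\![r]\!]$ for some $R_i\subseteq\mathrm{Sub}(t)$, where an empty intersection is $\mathcal E^\omega$. Distributivity gives
$$S=\bigcap_{\vec r\in R_1\times\dots\times R_k}[\![r_1\vee\dots\vee r_k]\!].$$
So $v\in W_{\vec r}$ for all these tuples. If $v'$ belongs to the same sets, then $v'$ is good for $S$. By (R1), $uv'$ is then good for $[\![t]\!]$.

(2) For $r\in\mathrm{Sub}(t)$, let $W_r=\{v\mid\mathrm{Res}(r,v)=\emptyset\}$, which is persistent. Write each residual after $u$ as a conjunction, using (R3). A conjunction has a residual after $v$ exactly when all its conjuncts do, and $\top$ always does. Thus $uv\in Y$ exactly when every residual after $u$ has a conjunct $r\in\mathrm{Sub}(t)$ with $v\in W_r$. This condition passes from $v$ to $v'$, so $uv'\in Y$. Finally, $Y\subseteq U$ by (R1).

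(3) Let $W_q$ be the language accepted from state $q$. It is persistent, because a formula equivalent to true remains so under substitution. A positive formula is equivalent to true exactly when it holds with all states false. It follows that $uv$ is accepted exactly when the set $\{q\mid v\in W_q\}$ satisfies the formula reached after $u$. That formula is positive, so the condition passes from $v$ to $v'$. ∎

### A.2 Proof of Theorem 1

*Proof of Lemma 3.* (1) A stop-free finite trace $u$ is not bad, since $u(\mathsf{idle},0)^\omega\models\phi$. Suppose instead that $u$ contains a stop and has body $x$. If $F(x)=\emptyset$, then no extension of $u$ satisfies $\phi$. If $h\in F(x)$, then $u(\mathsf{idle},h)^\omega$ satisfies $\phi$. So the bad prefixes are exactly those with a body $x$ such that $F(x)=\emptyset$, which proves the claim.

(2) Every trace $u(\mathsf{stop},0)^\omega$ violates $\phi$, so $\Gamma(\neg\phi)=\mathcal E^\omega$. Apply Proposition 1.

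(3) This follows from (1) and (2). ∎

*Proof of Lemma 4.* For a stop-free finite trace $x$, let $c(x)$ be the sum of $2^h$ over the pending addresses $h$. Bans and idle events leave $c$ unchanged. The event $(\mathsf{tick},h)$ sets bit $h$ of $c$, clears the lower bits and keeps the higher ones. If bit $h$ was already set, then $h$ becomes repeated, and stays so in all stop-free extensions. Otherwise no new repetition arises, and $c$ strictly increases.

For $1\le i,j\le2^K-1$, define:

- $u_i$ as the list of the events $(\mathsf{ban},h)$ for which $h<K$ and bit $h$ of $i-1$ is 0;
- $x_j=(\mathsf{tick},\rho(j))$, where $\rho(j)<K$ is the number of trailing zeros of $j$ in binary.

Let $\iota=(\mathsf{idle},0)$. In the number $j-1$, bit $\rho(j)$ is 0 and all lower bits are 1. Hence $x_j$ takes the counter from $j-1$ to $j$ without a repetition. For every $j\ge0$, the trace
$$x=u_i\,x_1\iota^{d_1}\cdots x_j\iota^{d_j}$$
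therefore has $c(x)=j$ and no repeated address.

*Case $j<i$.* Append $x_{j+1}\cdots x_{i-1}$, which is empty if $j=i-1$. The resulting trace has no repeated address. Its pending addresses are the 1-bits of $i-1$, and none of them is banned. So its $F$-value is empty, and $x$ is not ugly by Lemma 3.

*Case $j\ge i$.* Let $x'$ be stop-free. If $xx'$ has a repeated address, then $F(xx')\ne\emptyset$. Otherwise $c(xx')\ge j>i-1$, so some bit is 1 in $c(xx')$ and 0 in $i-1$. That address is pending and banned, and again $F(xx')\ne\emptyset$. By Lemma 3, $x$ is ugly. ∎

*Proof of Theorem 1.* The formula $\phi_n$ contains a constant number of copies of $\mathit{eq}$ and $\mathit{gt}$, so it has length $O(n)$. Let $U$ be its set of ugly prefixes, which is persistent. By Lemmas 1 and 4, it suffices in each case to find a cover of $U$ with a basis of the appropriate size.

(1) By Lemma 3, $U$ is the set of good prefixes of $[\![t]\!]$. The pair reports $\chi$ only if $M^k_t$ reports $\mathsf{yes}$. Hence completeness of the pair and soundness of $M^k_t$ imply that $\{u\mid M^k_t(u)=\mathsf{yes}\}$ covers $U$. Apply Lemma 2(1).

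(2) Let $t$ be such a term. Every ugly prefix is bad for $[\![t]\!]$. A trace that is not ugly extends to a good or bad prefix of $\phi_n$, and no infinite extension of that prefix has an ugly prefix. So $U$ is exactly the set of bad prefixes of $[\![t]\!]$. By (R2), the set $\{u\mid\mathrm{Res}(t,u)=\emptyset\}$ covers it. Apply Lemma 2(2).

(3) Apply Lemma 2(3). ∎

### A.3 Proof of Theorem 2

Identify events that agree on the propositions of $\phi$. This leaves at most $2^\ell$ events $e$, each described by a conjunction $\hat e$ of at most $\ell$ literals. By [13], $\phi$ has a Büchi automaton with $N=2^{O(\ell)}$ states. Delete the states from which no trace is accepted. Let $Q_0$ and $\delta$ be the remaining initial states and transition function. Then $u$ is bad for $\phi$ exactly when $\delta(Q_0,u)=\emptyset$.

Put $d=\lceil N/k\rceil$, and call a set of states *small* if it has between 1 and $d$ members. For small $D$, define
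$$X_D=\bigvee\{\hat e\wedge\circ X_{D'}\mid e\in\mathcal E,\ D'\subseteq\delta(D,e)\text{ small}\},$$
and let $t=\bigvee\{X_D\mid D\subseteq Q_0\text{ small}\}$. Empty disjunctions are $\bot$. The size of $t$ is $O(\ell\,2^\ell(N+1)^{2d})$, which is within the stated bound.

For $u\ne\varepsilon$, the residuals of $X_D$ after $u$ are, up to conjuncts $\top$, exactly the terms $X_{D'}$ with $D'\subseteq\delta(D,u)$ small. This follows by induction on $u$, since a given $D'$ is reached from the small set obtained by choosing one predecessor for each of its members. The same statement holds for $t$, with $Q_0$ in place of $D$.

By (R2), $[\![t]\!]=\Gamma(\phi)$. Also by (R2), $w\in[\![X_D]\!]$ exactly when every prefix of $w$ has a run from $D$. As $D$ is finite, one state of $D$ then works for all prefixes. Hence
$$[\![X_D]\!]=\bigcup_{q\in D}[\![X_{\{q\}}]\!].$$

If $\delta(Q_0,u)$ is empty, then $M^k_t(u)=\mathsf{no}$. Otherwise this set is a union of at most $k$ small sets. Some $k$ residuals then denote, together, the union of all residuals after $u$. This also holds for $u=\varepsilon$, where $t$ is the only residual. By (R1), $M^k_t(u)=\mathsf{yes}$ whenever $u$ is good for $\Gamma(\phi)$. So $M^k_t$ is exact.

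Build $t'$ from $\neg\phi$ in the same way, and apply Proposition 1. ∎

### A.4 Proof of Theorem 3

(2 ⇒ 1) Store the sets $\delta(Q_0,u)$ of Appendix A.3 for both $\phi$ and $\neg\phi$. Updating them and testing them for emptiness takes $2^{O(\ell)}$ gates. This gives the verdicts $\mathsf{yes}$ and $\mathsf{no}$.

By Proposition 1, $u$ is ugly exactly when, in both automata, every finite trace has a run from the stored set. These are two instances of universality for nondeterministic finite automata, each of size $2^{O(\ell)}$. That problem is in PSPACE, so by assumption these instances are solved by circuits of size $2^{O(\ell)}$.

(1 ⇒ 2) Let $L\in\mathrm{PSPACE}$ be decided by a deterministic one-tape machine $T$ in polynomial space. Assume that $T$ starts at cell 0 in a non-halting state and moves left or right at each step. For inputs of length $m$, choose $K=2^n>m$, with $n\geq 1$ and $K$ polynomial in $m$, such that $T$ stays in cells $0,\dots,K-1$.

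Use the kinds $\mathsf{idle}$ and $\mathsf{stop}$, a kind $\mathsf{load}_\sigma$ for each tape symbol $\sigma$, and a kind for each transition $\theta$ of $T$. An event of kind $\mathsf{load}_\sigma$ *writes* $\sigma$. An event of kind $\theta$ *reads* and *writes* the symbols that $\theta$ prescribes.

Call a stop-free finite trace $x$ *well formed* if each transition event $(\theta,a)$ in it satisfies one of two conditions:

- it is the last event of $x$, and $\theta$ enters the accepting state;
- the next event is a transition event $(\theta',a')$, where $\theta'$ starts in the state that $\theta$ enters, and $a'=a\pm1\bmod K$ according to the direction of $\theta$.

If $x$ is not well formed, let $F(x)$ contain all addresses. Otherwise, let $F(x)$ contain $h$ when, among the events with address $h$, one writes a symbol and the next reads a different symbol. The hypothesis of Lemma 3 holds for
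$$(\neg\mathsf{stop}\ \mathcal U\ \mathit{err})\vee\bigvee_{\sigma\ne\sigma'}\neg\mathsf{stop}\ \mathcal U\ \Big(\mathit{eq}\wedge\mathit{writes}_\sigma\wedge\circ\big((\neg\mathsf{stop}\wedge\neg\mathit{eq})\ \mathcal U\ (\mathit{eq}\wedge\mathit{reads}_{\sigma'})\big)\Big).$$
Here $\mathit{reads}_\sigma$ and $\mathit{writes}_\sigma$ are disjunctions of kinds. The formula $\mathit{err}$ says that the current event is a transition event violating both conditions, where being last is expressed by $\circ\,\mathsf{stop}$. It has length $O(n)$: in an increment, bit 0 flips, and bit $i+1$ flips exactly when bit $i$ falls from 1 to 0. Decrements are symmetric. Lemma 3 thus yields a formula $\phi$ of length $O(n)$ that depends only on $T$ and $n$.

For an input $y$ of length $m$, let $u_y$ consist of $K$ load events, writing the initial tape to addresses $0,\dots,K-1$, followed by the first transition of $T$ at address 0. A stop-free extension of $u_y$ has empty $F$-value exactly when its events after the first $K$ spell an accepting computation on $y$. By Lemma 3, $u_y$ is ugly if and only if $y\notin L$.

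Take an exact circuit monitor for $\phi$ of size $2^{O(n)}=K^{O(1)}$. Unroll it for $K+1$ steps, feed it $u_y$, which is computable from $y$ in polynomial time, and test whether it reports $\chi$. This gives polynomial-size circuits for $L$. ∎

### A.5 Supplement to Section 4.2

*Proof of Corollary 1.* For each address $h$, introduce propositions saying that the current address equals $h$ and that it exceeds $h$. Substitute them for $\mathit{eq}$ and $\mathit{gt}$ in $\psi_n$, and push negations to the propositions. Then replace each $\alpha\ \mathcal U\ \beta$ by its weak version $\nu X.\beta\vee(\alpha\wedge\circ X)$. This yields a term $s_h$ of constant length.

On a trace containing a stop, the last replacement changes nothing. Each until is evaluated no later than the first stop, and at that stop either its left argument fails or its right argument holds. By Lemma 3(1), the term
$$(\nu X.\,\mathsf{stop}^\bot\wedge\circ X)\vee\bigvee_{h<K}s_h$$
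denotes $\Gamma(\phi_n)$. By Lemmas 3(2) and 4, its good prefixes contain a staircase of height $2^K-1$. Lemmas 1 and 2(1) give the bound. ∎

*Proof of Theorem 4.* Let $m=|t|$. If each proposition of $t$ holds of all events or of none, then $t$ is equivalent to $\top$ or $\bot$, and we take that constant for $t^*$. Otherwise, fix a proposition $p$ that holds of some events but not all. The *pattern* of a trace is its sequence of truth values of $p$. Positions are numbered from 0.

Say that a term *survives* $x$ if it has a residual after $x$. Say that it *finishes on* $x$ if some such residual is a conjunction of copies of $\top$. On a nonempty trace $ex$, both predicates obey the same clauses:

- a constant or literal is evaluated at $e$;
- $\wedge$ and $\vee$ have their Boolean meaning;
- the predicate holds of $\circ s$ and $ex$ exactly when it holds of $s$ and $x$.

Below, "induction on $r$" means induction on the part of $r$ above its outermost $\circ$ operators. This part is finite, because recursion is guarded.

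*Step 1: a trace that fixes all subterms.* Put
$$\tau(w)=\{r\in\mathrm{Sub}(t)\mid w\in[\![r]\!]\},\qquad A(x)=\{r\in\mathrm{Sub}(t)\mid r\text{ survives }x\}.$$
Let $B$ be an inclusion-minimal value of $\tau$, and call $x$ *decisive* if $A(x)\subseteq B$. Decisive traces exist by (R2), and their extensions are decisive. If $x$ is decisive, then $\tau(xw)\subseteq A(x)\subseteq B$. Minimality gives
$$\tau(xw)=A(x)=B\quad\text{for all }w.\tag{1}$$

Let $z$ be a shortest decisive trace. By the clauses above, $A(ex)$ is determined by $e$ and $A(x)$. The $|z|+1$ suffixes of $z$ therefore have distinct $A$-values, since otherwise a factor could be cut out. Hence $|z|<2^m$.

*Step 2: a delimiter.* Extend $z$ by $m$ arbitrary events. Fewer than $2^m$ patterns of length $m$ begin at positions below $|z|$, so some pattern $\pi$ of length $m$ begins at none of them. Append a further $m$ events with pattern $\pi$.

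Call a finite trace *delimited at $j$* if it has length $j+m$ and $j$ is the least positive position at which $\pi$ begins. The trace just built has a prefix $y$ that is delimited at some $j\ge|z|$. The first $j$ events of $y$ form a decisive trace.

Let $l_0,\dots,l_{m-1}\in\{p,p^\bot\}$ spell $\pi$, and let $\bar l_i$ be the opposite literals. Define
$$D=l_0\wedge\circ(l_1\wedge\cdots\circ(l_{m-1}\wedge\circ\top)),\qquad \bar D=\bar l_0\vee\circ(\bar l_1\vee\cdots\circ(\bar l_{m-1}\vee\circ\bot)).$$
The term $D$ denotes the traces whose pattern starts with $\pi$, and $\bar D$ denotes the others. On a trace of length at least $m$, $D$ finishes if the pattern starts with $\pi$, and $\bar D$ finishes if it does not.

*Step 3: checking survival up to the delimiter.* For $r\in\mathrm{Sub}(t)$, define terms $r^+$ and $r^-$ by
$$(\circ s)^+=\circ(D\vee s^+),\qquad(\circ s)^-=\circ(\bar D\wedge s^-).$$
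The map $+$ preserves constants, literals and Boolean connectives. The map $-$ replaces each of them by its dual.

*Claim.* Let $v$ be delimited at $j$, and let $x$ be its prefix of length $j$.

(a) If $r$ survives $x$, then $r^+$ finishes on $v$, and no infinite extension of $v$ satisfies $r^-$.

(b) If $r$ does not survive $x$, then $r^-$ finishes on $v$.

We use induction on $j$, then on $r$. Constants, literals and Boolean connectives are immediate from the clauses. Let $r=\circ s$ and $v=ev'$.

If $j=1$, then $r$ survives $x=e$, and $v'$ has pattern $\pi$. So $D$ finishes on $v'$ and no extension of $v'$ satisfies $\bar D$, which gives (a).

If $j>1$, then $v'$ is delimited at $j-1$, and its pattern does not start with $\pi$. So $\bar D$ finishes on $v'$. Both (a) and (b) now follow from the induction hypothesis for $s$ and $v'$. This proves the claim.

Now put
$$Z=\bigwedge_{r\in B}r^+\ \wedge\bigwedge_{r\in\mathrm{Sub}(t)\setminus B}r^-.$$
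By the claim and (1), $Z$ finishes on $y$. We also have
$$[\![Z]\!]\subseteq[\![r]\!]\quad\text{for all }r\in B.\tag{2}$$

To prove (2), let $w\in[\![Z]\!]$. Suppose first that $w$ has a prefix delimited at some $j$. By (a), no subterm outside $B$ survives the first $j$ events. These events form a decisive trace, so $\tau(w)=B$ by (1).

Otherwise, no proper suffix of $w$ satisfies $D$. For such traces, $w\in[\![r^+]\!]$ implies $w\in[\![r]\!]$ by coinduction, because the disjunct $D$ is never available. This proves (2).

*Step 4: the repaired term.* Let the map $r\mapsto r^*$ preserve constants, literals and Boolean connectives, and put
$$(\circ s)^*=\begin{cases}\circ(s^*\vee Z)&\text{if }s\in B,\\ \circ s^*&\text{otherwise.}\end{cases}$$
Each of the maps $+$, $-$ and $*$ creates at most two nodes per subterm of $t$. The terms $D$, $\bar D$ and $Z$ are shared and add $O(m)$ nodes. So $|t^*|=O(m)$.

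We have $[\![r]\!]\subseteq[\![r^*]\!]$ by coinduction, always choosing the disjunct $s^*$. For the converse, consider the relation "$w\in[\![r^*]\!]\cup[\![r]\!]$" between traces and subterms of $t$. It is consistent with the clauses of satisfaction: the only new case is that the tail of $w$ satisfies $Z$ when $r=\circ s$ with $s\in B$, and then that tail satisfies $s$ by (2). Thus $[\![t^*]\!]=[\![t]\!]$.

Next we show that, if $u\ne\varepsilon$ and $uyw\in[\![r]\!]$, then $r^*$ finishes on $uy$. Use induction on $|u|$, then on $r$. The only nontrivial case is $r=\circ s$ with $u=eu'$. If $u'\ne\varepsilon$, then $s^*$ finishes on $u'y$ by induction. If $u'=\varepsilon$, then $s\in\tau(yw)=B$, so the disjunct $Z$ is present, and it finishes on $y$.

Finally, consider $uyw$ with $u\neq\varepsilon$. If it satisfies $t$, then $t^*$ has a valid residual after $uy$, and the monitor reports $\mathsf{yes}$. If it does not, the monitor reports $\mathsf{no}$ by (R2). Every finite trace has an extension of this form, so soundness gives almost completeness. ∎

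*Proof of Corollary 2.* Theorem 2 with $k\ge2^{c\ell}$ gives a specifying pair of size $2^{O(\ell)}$. Apply Theorem 4 to both terms, obtaining traces $y$ and $y'$.

On any infinite trace containing $yy'$ at a positive position, both monitors of width 1 report $\mathsf{yes}$ or $\mathsf{no}$. The monitor of the pair therefore reports a conclusive verdict. Every finite trace has such an extension, so soundness gives almost completeness.

Under a uniformly positive source, each successive block of $|yy'|$ events equals $yy'$ with conditional probability at least $\epsilon^{|yy'|}$. Hence $yy'$ occurs at a positive position with probability 1. ∎
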